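# Information Capacity of Self-Powered Sensor Nodes with a Finite Buffer and an Energy Forecast

Claude

*Autonomous unpublished manuscript*

**Abstract**—A sensor node powered by the field it measures has to report the randomness that powers it. The relevant capacity is then the largest input-output mutual information rate allowed by the energy constraint. We study this capacity for an AWGN channel and an iid harvest with an exponential moment. The node has a buffer of size $\gamma$ and knows the next $\ell$ harvests, where $1+\ell=\gamma^{\lambda+o(1)}$. We show that the loss relative to an infinite buffer is $\gamma^{-\Theta+o(1)}$, with
$$\Theta=2^k-2+\big((k-3)2^{k-1}+2\big)\max(\lambda,2).$$
Here $k$ is the order of the first moment in which the harvest differs from the energy of a Gaussian symbol of the same power. The method also gives the lookahead needed to couple a random walk to a Gaussian walk with error below every power of the length $n$. For the simple random walk the critical lookahead is $n^{1/10}$.

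**Keywords:** Energy harvesting, finite buffer, lookahead, state amplification, strong approximation.

## I. Introduction

Many sensor nodes take their energy from the signal they measure. A piezoelectric element senses a vibration and is powered by it, and a photocell does the same with light. The designer of such a node must choose the size of its energy buffer and decide whether a forecast of the harvest is worth having.

Rajesh, Sharma and Viswanath [1] take the capacity of an energy harvesting node to be the largest mutual information rate between channel input and output. For an infinite buffer and mean harvest $P$ they obtain $C_\infty=\frac12\log(1+P/\sigma^2)$. They also remark that no buffer is needed if the harvest is distributed as $PG^2$, with $G$ standard normal. The signal then largely describes the harvest, so the remark does not apply to messages independent of the harvest. For a self-powered node, however, this mutual information rate is the operational limit (Theorem 2).

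We ask what happens when the harvest only resembles $PG^2$. Suppose the harvest is iid with an exponential moment, and its moments first differ from those of $PG^2$ at order $k$. For forecasts of length at most polynomial in $\gamma$, we find the capacity loss up to a factor $\gamma^{o(1)}$ for every $k$. The first cases are as follows.

| $k$ | Forecast $0\le\ell\le\gamma^2$ | Forecast $\ell\ge\gamma^2$ |
|---|---|---|
| 2 | $\gamma^{-2}$ | $\gamma^{-2}$ |
| 3 | $\gamma^{-10}$ | $\gamma^{-6}\ell^{-2}$ |
| 4 | $\gamma^{-34}$ | $\gamma^{-14}\ell^{-10}$ |
| 5 | $\gamma^{-98}$ | $\gamma^{-30}\ell^{-34}$ |

A generic harvest has $k=2$. The other rows require the harvest variance to equal $2P^2$.

We now review related work. Ozel and Ulukus also found the infinite-buffer capacity [2], and they treated independent messages with no buffer [3]. For a finite buffer, Shaviv, Nguyen and Özgür [4] give multi-letter formulas and an approximation within a constant number of bits. They ask which features of the harvest matter and how large the buffer should be. Jog and Anantharam [5] bound the capacity for a constant harvest. Srivastava and Koksal [6] obtain a utility loss of order $(\log\gamma)^2/\gamma^2$ with a two-level power policy, and we use their form of control below. Conveying a channel state to the receiver was studied by Kim, Sutivong and Cover [7], and for harvested energy with an infinite buffer or none in [8].

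Our problem is also one of keeping two random walks close. Komlós, Major and Tusnády [9] achieve logarithmic error when the whole future is known. Versions for bridges appear in [10], [11].

These works do not give the rate at which the mutual information approaches $C_\infty$. We determine its exponent jointly in the buffer size and the forecast length.

Section II gives the model and Section III the lemmas. Section IV proves the capacity law. Section V gives its operational meaning and an example. Section VI treats strong approximation, and Section VII concludes.

## II. Model and Notation

The harvests $Y_t\ge0$ are iid with mean $P>0$, and $\mathbb E e^{sY_t}<\infty$ for some $s>0$. The channel output is $W_t=X_t+N_t$, with $N_t$ iid $\mathcal N(0,\sigma^2)$. A harvest may be used in the slot in which it arrives. The buffer starts at $B_0=0$, and
$$X_t^2\le B_{t-1}+Y_t,\qquad B_t=\min\{\gamma,\;B_{t-1}+Y_t-X_t^2\}.\tag{1}$$
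The overflow $O_t=B_{t-1}+Y_t-X_t^2-B_t$ lies in $[0,Y_t]$.

An input is *admissible* if it satisfies (1) and $X_t$ is a function of $Y^{t+\ell}$ and of private randomness independent of the harvest and the noise. Let $I_n$ be the supremum of $I(X^n;W^n)$ over admissible inputs. Logarithms are natural.

Harvests after time $n$ can be replaced by private copies, and a larger initial charge preserves (1). Blocks can therefore be concatenated independently, so $I_n$ is superadditive. We define
$$C(\gamma,\ell)=\lim_n I_n/n=\sup_n I_n/n.$$

Let $Q=\mathcal N(0,P+\sigma^2)$. Expanding the divergence shows that every input of finite energy satisfies
$$nC_\infty-I(X^n;W^n)=D(P_{W^n}\|Q^n)+\frac{nP-\mathbb E|X^n|^2}{2(P+\sigma^2)}.\tag{2}$$

For $k\ge2$ put
$$b_k=(k-3)2^{k-1}+2,\qquad \Theta=\Theta(k,\lambda)=2^k-2+b_k\max(\lambda,2).$$

Limits are taken as $\gamma\to\infty$. Constants may depend on the distributions and on fixed exponents, but not on $\gamma$, the time or the input. We write $\varphi$ for the density of $G$ and use three conventions.

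- A quantity is *negligible* if it is $O(\gamma^{-N})$ for every $N$.
- $a\lesssim b$ means $a\le(\log\gamma)^c\,b$ for some constant $c$ and all large $\gamma$.
- A random variable $V$ is *tame* if each of its moments is bounded by a power of $\gamma$, and $|V|\lesssim1$ outside an event of negligible probability.

Sums, products and conditional expectations of tame variables are tame. By Hölder's inequality, multiplying one tame variable by another increases its $L^1$ or $L^2$ norm by at most a polylogarithmic factor and a negligible term.

## III. Tracking the Harvest

By (2), a good input looks Gaussian while its cumulative energy follows the cumulative harvest. Lemma 4 constructs such an input, and Lemma 5 limits how well this can be done. We begin with a known inequality.

**Lemma 1** (Sakhanenko [12]). Let $\zeta_i$ be independent and centered, and let $p>2$. Then $\sum\zeta_i$ can be coupled with a centered normal variable $T$ of the same variance so that $\mathbb E|\sum\zeta_i-T|^p\le c_p\sum\mathbb E|\zeta_i|^p$.

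The quantile coupling minimizes the left side, so it works for all $p$ at once.

**Lemma 2.** Let $0<r\le w$, $K\ge1$, $x\ge4$, $V_0=0$ and
$$V_t=V_{t-1}-(r^2/w)\,\mathrm{sgn}(V_{t-1})+\zeta_t.$$
Suppose $\mathbb E[e^{s\zeta_t}\mid\text{past}]\le e^{K^2r^2s^2}$ for $|s|\le1/(Kr)$. Then
$$\mathbb P\Big(\max_{t\le n}|V_t|>xw\Big)\le2n^2e^{-x/(2K^2)}.$$

**Proof:** Suppose $V_t>xw$, and let $t-i$ be the last earlier time at which $V\le0$. Then $\zeta_{t-i+1}+\dots+\zeta_t\ge xw/2+ir^2/w$. Chernoff's bound with $s=1/(K^2w)$ bounds the probability of this by $e^{-x/(2K^2)}$. Sum over $t$, $i$ and both signs. ∎

The next lemma separates the shape of a block from its sum. It uses the dyadic scheme of [9] and, like [10], relies on exchangeability.

**Lemma 3.** Let $m\ge2$ be a power of 2. Let $\xi_1,\dots,\xi_m$ be iid and centered, with variance $v>0$, all moments finite, and partial sums $\Sigma_i$. On an extended space there is a Brownian bridge $\beta$ on $[0,m]$, independent of $\Sigma_m$, such that for every $p>2$
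$$\Big\|\max_{i\le m}\big|\Sigma_i-\tfrac im\Sigma_m-\sqrt v\,\beta(i)\big|\Big\|_{L^p}=O(m^{2/p}\log m).$$

**Proof:** For a dyadic interval $I$ with halves $I',I''$, let $T_I=\sum_{I'}\xi_i-\sum_{I''}\xi_i$. The Haar expansion gives
$$\Sigma_i-\tfrac im\Sigma_m=\sum_Ic_I(i)T_I.$$
Here $0\le c_I(i)\le\frac12$, and for each $i$ at most one $I$ of each length contributes.

Match $I'$ to $I''$ uniformly at random, independently for each $I$. Let $\mathcal P_I$ be the resulting multiset of unordered pairs of values. Given $\mathcal P_I$, the variable $T_I$ is distributed as $\sum_j\pm d_j$ with independent fair signs, where the $d_j$ are the absolute differences within pairs. Let $G_I$ be the standard normal variable quantile-coupled to $T_I$ given $\mathcal P_I$, with independent randomization at atoms.

Reveal the multisets of values in the dyadic intervals from the top down. Given everything revealed before $I$ is split, the law of that split and of $G_I$ depends only on the multiset in $I$. That multiset is a function of $\mathcal P_I$, so $G_I$ is conditionally standard normal. Hence the $G_I$ are iid and independent of $\Sigma_m$, and $\beta(i)=\sum_Ic_I(i)\sqrt{|I|}\,G_I$ is a Brownian bridge at the integers.

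Put $s_I^2=\sum_jd_j^2$, which has mean $v|I|$. Lemma 1 gives $\|T_I-s_IG_I\|_{L^p}=O(m^{1/p})$. Also
$$\big|s_I-\sqrt{v|I|}\big|\le\big|s_I^2-v|I|\big|\big/\sqrt{v|I|},$$
and the right side has bounded moments because $s_I^2$ is an iid sum. Take the maximum over the fewer than $m$ intervals, and sum over the $\log_2m$ lengths. ∎

**Lemma 4.** Let $\xi_t$ be iid and centered, with $\mathbb Ee^{s|\xi_t|}<\infty$ for some $s>0$. Let $\rho$ be the law of $P(G^2-1)$ or of $G$. Suppose the moments of $\xi_t$ and $\rho$ first differ at order $k\ge3$. Fix $\lambda\ge2$, $0<\epsilon<1$ and $N\ge1$.

For large $\gamma$ and $n\le\gamma^N$ one can generate $\eta_1,\dots,\eta_n$, with $\eta_t$ depending only on private randomness and on the $\xi_i$ with $i\le t+\gamma^{\lambda-\epsilon}$, such that

1. $D(P_{\eta^n}\|\rho^n)=O\big((n+\gamma^\lambda)\gamma^{-(1-\epsilon)\Theta}\big)$;
2. $\mathbb P\big(\max_{t\le n}|\sum_{i\le t}(\xi_i-\eta_i)|>\gamma/4\big)\le\gamma^{-3N}$;
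3. the law of each $\eta_t$ is at most $2\rho$.

**Proof:** We first choose the block sums of $\eta$ and then fill in the blocks. The sums are chosen through a hidden variable whose conditional law stays in a prescribed family, as in the intertwining construction of [13].

*Step 1: Scales.* Let $m$ be the power of 2 in $(\gamma^{\lambda-\epsilon}/4,\gamma^{\lambda-\epsilon}/2]$, and let $v$ be the common variance. Put
$$L=\sqrt{mv},\qquad\kappa=\gamma^{1-\epsilon}/L,\qquad\omega=\kappa^{1/k},\qquad\vartheta=L^{2-k}/\kappa.$$
Then $1/L\le\kappa=O(\gamma^{-\epsilon/2})$ and $\vartheta\le1$. Fix $J\ge k$ with $\omega^J=O(\gamma^{-5N})$. For $j\ge0$ define
$$w_j=\min(\kappa,\omega^{j+1}),\qquad r_j=w_j\,\vartheta^{\,2^{\max(k-1-j,\,0)}}.$$
Direct substitution gives
$$r_j\le w_j,\qquad r_{j+1}^2/w_{j+1}\le r_j,\qquad\omega r_j\le r_{j+1},\tag{3}$$
and $r_j=L^{2-k}\omega^{j+1-k}$ for $j\ge k-1$.

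Let $a_t$ be the sum of the $t$th block of $m$ variables $\xi_i$, divided by $L$, and let $\mu$ be its law. Let $\nu$ be the corresponding law under $\rho^m$. Write their moment generating functions as $e^{\theta^2/2}A_\mu(\theta)$ and $e^{\theta^2/2}A_\nu(\theta)$. Put $\Gamma=A_\nu+A_\nu'/\theta$, so that the signed measure $y\,\nu(dy)$ has transform $e^{\theta^2/2}\theta\Gamma(\theta)$.

On the complex disc $|\theta|\le1/\omega$ we have $|\theta|^3\le L$. There the cumulant expansion gives $\log A_\mu,\log A_\nu=O(|\theta|^3/L)$ and $(\log A_\nu)'=O(|\theta|^2/L)$. The cumulants agree below order $k$. Hence on this disc
$$A_\mu,\ A_\nu,\ \Gamma,\ 1/\Gamma=O(1),\qquad A_\mu-A_\nu=O(L^{2-k}|\theta|^k).\tag{4}$$

*Step 2: The state.* The state is a polynomial $F=1+\sum_{j=1}^JF_j\theta^j$. Call it *good* if $|F_j|\le w_j\log^4\gamma$ for $1\le j\le J$. For large $\gamma$ this implies $|F_j|\le\omega^j$. For good $F$ define the drift
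$$D_F=-\sum_{j=1}^J(r_j^2/w_j)\,\mathrm{sgn}(F_j)\,\theta^j,$$
and let $S$ be the Taylor polynomial of degree $J-1$ of
$$\frac{F(A_\mu-A_\nu)}{\theta\Gamma}-\frac{D_FA_\nu}{\theta\Gamma}.\tag{5}$$

The first term vanishes to order $k-1$ and is $O(L^{2-k}\omega^{1-k})$ on the disc. By Cauchy's estimate its $j$th coefficient is $O(r_j)$. By (3) and (4), the $j$th coefficient of the second term is $O(\sum_{i\le j}r_i\omega^{j-i})=O(r_j)$. Thus $S_j=O(r_j)$. Moreover $u=S(0)$ satisfies $|u|\le r_0$.

Let $g(y)$ be $y\,1\{|y|\le\log\gamma\}$ minus its $\nu$-mean, which is negligible. We will draw $y$ from the probability law $(1+ug)\nu$ and move to the state
$$F^y=\frac{F+D_F+g(y)S}{1+ug(y)}=F+D_F+\frac{g(y)\,\big(S-u(F+D_F)\big)}{1+ug(y)}.\tag{6}$$
The last term has mean zero under $(1+ug)\nu$, and its $j$th coefficient is $O(r_j\log\gamma)$.

For a polynomial $H$ let $f_H=H(-d/dz)\varphi$, which has transform $H(\theta)e^{\theta^2/2}$. For $H=F$ or $H=F^y$ we have $|f_H/\varphi-1|\lesssim\kappa$ on $|z|\le\log\gamma$. Let $\pi_H$ be $f_H$ restricted to this interval and normalized. It differs negligibly from $f_H$ in $L^1$.

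*Step 3: One transition.* Let $F$ be good, and let $Z\sim\pi_F$ and $a\sim\mu$ be independent. We claim that from $(F,Z,a)$ one can draw $(y,Z')$ with
$$y\sim(1+ug)\nu,\qquad Z'\sim\pi_{F^y}\ \text{ given }y,\tag{7}$$
such that, except with probability $O(\omega^J)$,
$$y+Z'=Z+a,\qquad|Z'-a|\lesssim\kappa.\tag{8}$$

First we compare the laws of the two sums. Up to negligible $L^1$ errors, their densities are $f_F*\mu$ and $f_{F+D_F}*\nu+f_S*(y\nu)$. The difference of these functions has transform $e^{\theta^2}\Psi(\theta)$, where
$$\Psi=FA_\mu-(F+D_F)A_\nu-S\theta\Gamma.$$
The function $\Psi$ is bounded on the disc, and by (5) it vanishes to order $J+1$. Schwarz's lemma gives $\Psi=O((\omega|\theta|)^{J+1})$ there. For imaginary $\theta$ outside the disc, the transform is $O(|\theta|^Je^{-|\theta|^2/2})$.

Fourier inversion now bounds the difference uniformly by $O(\omega^{J+1})$. Both sums exceed $3\log\gamma$ in modulus with negligible probability. Their laws are therefore within $O(\omega^J)$ in total variation.

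Next, use Lemma 1 to couple $a$ with a standard normal $G'$, independently of $Z$. Since $L\kappa=\gamma^{1-\epsilon}$, the event $|a-G'|>\kappa$ has negligible probability. Let $\tilde a=G'$ on that event and $\tilde a=a$ otherwise.

Consider the pair $(Z+\tilde a,G')$, and the pair $(y+Z',Z')$ under (7). Each lies, except with negligible probability, in
$$\Omega=\{(s,z):|s|\le\tfrac12\log\gamma,\ |z-s/2|\le\tfrac12\log\gamma\}.$$
Writing $\nu$ also for its density, the two pairs have densities
$$\varphi(z)\,\mathbb E[\pi_F(s-\tilde a)\mid G'=z]\qquad\text{and}\qquad\big(1+ug(s-z)\big)\,\nu(s-z)\,\pi_{F^{s-z}}(z).$$
The law $\nu$ is normal or standardized gamma. By Stirling's formula, $\nu/\varphi=1+O(L^{-1}\log^3\gamma)$ on $[-\log\gamma,\log\gamma]$. So on $\Omega$ both densities equal $\varphi(z)\varphi(s-z)$ up to a relative error $\lesssim\kappa$.

Condition both pairs on $\Omega$ and fix $s$. Let $\Phi_s$ be the distribution function of $\mathcal N(s/2,1/2)$ restricted to the section of $\Omega$. The function $\log(\Phi_s/(1-\Phi_s))$ has derivative at least a positive constant, by the Gaussian tail bound. The same function formed from either conditional law of $z$ differs from it by $\lesssim\kappa$. Hence corresponding quantiles of the two conditional laws differ by $\lesssim\kappa$.

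Couple the first coordinates maximally. When they agree, couple the second coordinates by quantiles. Couple the remaining mass arbitrarily. Drawing the second pair from its conditional law given the first proves (7) and (8).

*Step 4: Iteration.* Start from $F=1$ and $Z_0\sim\pi_1$. By Lemma 1, $Z_0$ can be drawn from $a_1$ so that $|Z_0-a_1|\le\kappa$ except with negligible probability. In block $t$, apply Step 3 to the current state, $Z_{t-1}$ and $a_{t+1}$. This gives $(y_t,Z_t)$, and the state is updated by (6). If the state ever fails to be good, draw all later $y_t$ independently from $\nu$.

The state is a function of the past $y$'s. By (7) and induction, $Z_{t-1}$ has law $\pi_F$ given these variables, and $a_{t+1}$ is independent of them and of $Z_{t-1}$. So Step 3 applies at each stage.

Apply Lemma 2 to each $F_j$, with $r=r_j$, $w=w_j$, $K=O(\log\gamma)$ and $x=\log^4\gamma$, setting the noise to zero after a failure. It shows that the state stays good except with negligible probability. Hence, except with probability $O(\gamma^{-4N})$, (8) holds in every block, and
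$$\Big|\sum_{s\le t}(a_s-y_s)\Big|=\big|(a_1-Z_0)+(Z_t-a_{t+1})\big|\lesssim\kappa.\tag{9}$$

*Step 5: Filling the blocks.* Lemma 3 attaches a bridge $\beta_t$ to the $t$th block of $\xi$. These bridges are iid and independent of all the $a_t$, hence of all the $y_t$. Apply Lemma 3 also to $\rho^m$. Draw the $t$th block of $\eta$ from its conditional law given that its sum is $Ly_t$ and its bridge is $\beta_t$. The whole construction looks fewer than $2m$ steps ahead.

The law of $(y_t,\beta_t)$ is at most twice its law under $\rho^m$. This gives property 3. It also shows that both errors in Lemma 3 are below $\sqrt\gamma$ except with negligible probability. The common bridge cancels, so by (9) all partial sums of $\xi-\eta$ are $\lesssim\gamma^{1-\epsilon}+\sqrt\gamma$ in modulus. This gives property 2.

If the $y_t$ were iid with law $\nu$, then $\eta$ would be iid with law $\rho$. By data processing and the chain rule, each block contributes at most $u^2\int g^2d\nu\le r_0^2$ to the divergence. Finally,
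$$r_0^2/m=v\,\kappa^2\vartheta^{2^k}L^{-2}=v\,\gamma^{-(1-\epsilon)(2^k-2)}(mv)^{-b_k}=O\big(\gamma^{-(1-\epsilon)\Theta}\big).$$
This gives property 1. ∎

For the converse we follow the receiver's conditional moments of the stored and forecast energy. A mismatch at order $k$ forces moment $k-1$ to fluctuate. Keeping that moment in range forces moment $k-2$ to fluctuate, and so on. Each step squares a small quantity, which is the source of the factor $2^k$.

Given a filtration $\mathcal F_t$, write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_{t-1}]$. For a sequence $V_t$, write $\langle V\rangle=\frac1n\sum_{t=1}^n\mathbb EV_t$ and $\|V\|_p=\langle|V|^p\rangle^{1/p}$.

**Lemma 5.** Let $\mu_a,\nu_a$ be fixed numbers with $\mu_0=\nu_0=1$ that first differ at $a=k\ge3$. Let $\gamma^2\le\ell\le\gamma^{O(1)}$, $\delta\ge\gamma^{-O(1)}$ and $n\ge1/\delta$. Put $h=\ell^{-1/2}$ and $\kappa=\gamma h$. For $0\le j\le k$, let $M_j(t)$ and $H_j(t)$ be adapted and tame, with $H_0=1$ and $0\le M_0\le1$. Suppose that for bounded constants $\alpha_j$,

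(a) $\|\mathbb E_tH_j(t)-\nu_j\|_2\lesssim\sqrt\delta$;

(b) $\|M_j(t-1)-\alpha_jM_0(t-1)\|_2\lesssim\kappa+\sqrt{\ell\delta}$;

(c) $\|R_j\|_1\lesssim\delta$, where
$$R_j(t)=\sum_{a=0}^j\binom jah^a\Big\{\mathbb E_t[M_{j-a}(t)H_a(t)]-\mu_aM_{j-a}(t-1)\Big\}.$$

Then $\langle M_0(t-1)\rangle^{2^k}\lesssim\delta\,\gamma^{2^k-2}\ell^{b_k}$.

**Proof:** Put $z=\sqrt\delta/(\kappa h)$. If $z>1$ then $\delta\ell^2>1$, and the claim holds because $b_k\ge2$. So assume $z\le1$. The right side of (b) is then at most $2\kappa$.

Let $\Delta_j(t)=M_j(t)-M_j(t-1)$ and $s_j=\sqrt\delta+\|\Delta_j\|_2$. Rearranging the definition of $R_j$ gives
$$\mathbb E_t\Delta_j=R_j+K_j+1\{j=k\}\,h^k(\mu_k-\nu_k)M_0(t-1),\tag{10}$$
where
$$K_j=\sum_{a=1}^j\binom jah^a\Big\{M_{j-a}(t-1)(\nu_a-\mathbb E_tH_a)-\mathbb E_t[\Delta_{j-a}H_a]\Big\}.$$
By (a) and tameness, $\|K_j\|_2\lesssim h\sum_{i<j}s_i$.

For a tame adapted $V$, summing the increments of $V_t^2$ gives
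$$\|V_t-V_{t-1}\|_2^2\lesssim\delta+\big|\langle V_{t-1}\,\mathbb E_t(V_t-V_{t-1})\rangle\big|.$$
With $V=M_0$ this gives $s_0\lesssim\sqrt\delta$. With $V=M_j-\alpha_jM_0$ and $1\le j<k$, conditions (b), (c) and the Cauchy-Schwarz inequality give
$$s_j^2\lesssim\delta+\kappa h\sum_{i<j}s_i.$$
By induction, $s_j\lesssim\kappa h\,z^{2^{-j}}$ for $j<k$.

Now average (10) for $j=k$. The left side telescopes, so
$$h^k\langle M_0(t-1)\rangle\lesssim\delta+\kappa h^2z^{2^{1-k}}\le2\kappa h^2z^{2^{1-k}}.$$
Divide by $h^k$, raise to the power $2^k$, and substitute for $z$, $\kappa$ and $h$. ∎

## IV. Capacity with a Finite Buffer and a Forecast

If $Y_t$ has the law of $PG^2$, then $X_t=\pm\sqrt{Y_t}$ with random signs gives $C(\gamma,\ell)=C_\infty$ for all $\gamma$ and $\ell$. This law is determined by its moments. For every other harvest there is a least $k\ge2$ with
$$\mathbb EY_t^k\ne(2k-1)!!\,P^k.$$

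**Theorem 1.** Let the harvest be iid with an exponential moment, and let its moments first differ from those of $PG^2$ at order $k$. If $\log(1+\ell)/\log\gamma\to\lambda\in[0,\infty)$, then
$$C_\infty-C(\gamma,\ell)=\gamma^{-\Theta(k,\lambda)+o(1)}.$$

**Proof:** Throughout, $\xi_t=Y_t-P$.

*Achievability:* Fix $0<\epsilon<1$ and let $n=\lceil\gamma^{\Theta+1}\rceil$. We first construct a signal $\tilde X^n$ that respects the forecast, has bounded fourth moments, and satisfies
$$D\big(P_{\tilde X^n}\|\mathcal N(0,P)^n\big)=O\big(n\gamma^{-(1-\epsilon)\Theta}\big),\qquad\mathbb P\Big(\max_{t\le n}|V_t|>\gamma/2\Big)=O(n^{-2}),\tag{11}$$
where $V_t=\sum_{i\le t}(Y_i-\tilde X_i^2)$. There are three cases.

If $k=2$, draw $\tilde X_t$ from $\mathcal N(0,P+\gamma^{\epsilon-1}\mathrm{sgn}\,V_{t-1})$. Given the harvest, each slot contributes divergence $O(\gamma^{2\epsilon-2})$, and averaging over the harvest cannot increase it. Lemma 2 with $r=1$, $w=\gamma^{1-\epsilon}$, $K=O(1)$ and $x=\log^2\gamma$ gives the second part of (11).

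If $k\ge3$ and $\lambda\ge2$, apply Lemma 4 with $N=\Theta+2$ and $\rho$ the law of $P(G^2-1)$. Put $\tilde X_t=\pm\sqrt{P+\eta_t}$ with independent fair signs. The required lookahead is below $\ell$ for large $\gamma$.

If $k\ge3$ and $\lambda<2$, apply the construction for $\lambda=2$ to the delayed sequence $\xi_{t-d}$, where $d=\lfloor\gamma^{2-\epsilon}\rfloor$. Terms with nonpositive index are private iid copies. No forecast is then used. The delay changes $V_t$ by a difference of two sums of $d$ centered terms, which stays below $\gamma/4$ except with negligible probability.

The node now idles for $n_0=\lceil\gamma/P\rceil$ slots. We restart time there, and the node sends $\tilde X_t$ clipped to the available energy, as in [1]. Let $\mathcal G$ be the event that the buffer holds at least $\gamma/2$ after idling and $\max|V_t|\le\gamma/2$. Then $\mathbb P(\mathcal G^c)=O(n^{-2})$. On $\mathcal G$, induction in (1) gives $B_t\ge\gamma/2+V_t\ge0$, so nothing is clipped.

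Let $\tilde W=\tilde X+N$. The noise is independent of $\mathcal G$ and of both inputs, so
$$I(X^n;W^n)\ge\mathbb P(\mathcal G)\,I(\tilde X^n;\tilde W^n\mid\mathcal G)\ge I(\tilde X^n;\tilde W^n)-\log2-\frac{\mathbb E[|\tilde X^n|^2;\mathcal G^c]}{2\sigma^2}.$$
By the Cauchy-Schwarz inequality the last term is $O(1)$, and $nP-\mathbb E|\tilde X^n|^2=\mathbb EV_n\le\gamma/2+O(1)$. Then (2), (11) and data processing give
$$I_{n+n_0}\ge nC_\infty-O\big(n\gamma^{-(1-\epsilon)\Theta}+\gamma\big).$$
Hence $C_\infty-C(\gamma,\ell)=O(\gamma^{-(1-\epsilon)\Theta})$ for every $\epsilon$.

*Converse Part:* Put $\delta=3(C_\infty-C(\gamma,\ell))+\gamma^{-\Theta-1}$. It suffices to show that $\delta\ge\gamma^{-\Theta-o(1)}$.

For all large $n$ there is an admissible input of length $2n$ whose mutual information is at least $2nC_\infty-n\delta$. By (2) and the energy balance,
$$D(P_{W^{2n}}\|Q^{2n})\le n\delta,\qquad\sum_{t\le2n}\mathbb EO_t\le2(P+\sigma^2)n\delta.\tag{12}$$

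Let $\eta_t=X_t^2-P$ and $\mathcal F_t=\sigma(W^t)$. Let $\mathcal X$ be generated by all inputs and harvests. For an integer $m$ with $\gamma^2\le m\le\gamma^{O(1)}$, take $n\ge\max(m,1/\delta)$ and put $h=m^{-1/2}$, $\kappa=\gamma h$. With sums over $t<i\le t+m$, define
$$Z_t=h\Big(B_t+\sum\xi_i\Big),\qquad T_t=h\sum\eta_i,\qquad\hat T_t=h\sum(W_i^2-P-\sigma^2).$$
Bernstein's inequality gives $|Z_t|\le\log\gamma$ except with negligible probability. The energy balance gives
$$0\le Z_t-T_t\le\kappa+h\sum O_i.\tag{13}$$

Let $M_j(t)=\mathbb E[Z_t^j\mid\mathcal F_t]$, and let $\alpha_j$ be the value of $\mathbb ET_t^j$ under an iid $\mathcal N(0,P)$ input. We claim that
$$\|M_j(t-1)-\alpha_j\|_2\lesssim\kappa+\sqrt{m\delta}.\tag{14}$$

Given $\mathcal X$, the variable $\hat T_t$ is a shifted and scaled noncentral chi-square variable with mean $T_t$. Its cumulant of order $r\ge2$ is
$$2^{r-1}(r-1)!\,h^r\big(m\sigma^{2r}+r\sigma^{2r-2}(mP+T_t/h)\big).$$
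So $\mathbb E[\hat T_t^j\mid\mathcal X]$ is a monic polynomial of degree $j$ in $T_t$ with bounded coefficients. Inverting this triangular system gives polynomials $p_j$ with bounded coefficients such that $\mathbb E[p_j(\hat T_t)\mid\mathcal X]=T_t^j$.

Let $U_t=p_j(\hat T_t)\,1\{|\hat T_t|\le\log^2\gamma\}$. When $|T_t|\le2\log\gamma$, the truncation changes the conditional mean negligibly. By (13), outside a negligible event,
$$\big|Z_t^j-\mathbb E[U_t\mid\mathcal X]\big|\lesssim\kappa+\min\Big(1,h\sum O_i\Big).$$
By (12), the right side has time-averaged $L^2$ norm $O(\kappa+\sqrt{m\delta})$. Given $\mathcal X$, the variable $U_t$ is independent of $W^t$. So $M_j(t)-\mathbb E[U_t\mid\mathcal F_t]$ obeys the bound in (14).

By the chain rule and (12), the conditional law of $W_{t+1},\dots,W_{t+m}$ given $\mathcal F_t$ has average divergence at most $m\delta$ from $Q^m$. Under $Q^m$, the mean of $U_t$ differs negligibly from $\alpha_j$. Pinsker's inequality now completes the proof of (14).

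If $k=2$, take $m=\lceil\gamma^{2+\epsilon}\rceil$. Then $\mathbb EM_2(t)=\mathrm{Var}(Y_t)+O(\kappa)$, whereas $\alpha_2=2P^2\ne\mathrm{Var}(Y_t)$. So (14) gives $1\lesssim m\delta$, which is the claim since $\epsilon$ is arbitrary.

If $k\ge3$, we may increase $\ell$ to $\max(\ell,\lceil\gamma^2\rceil)$. The input remains admissible and $\Theta$ is unchanged. Take $m=\ell$. We apply Lemma 5 with $M_0=1$, $\mu_a=\mathbb E\xi_t^a$ and $\nu_a=\mathbb E(PG^2-P)^a$. Condition (b) is (14).

Let $q_a$ be the polynomial with $\mathbb Eq_a(x+N_t)=(x^2-P)^a$ for all $x$. For $a\ge1$ put $H_a(t)=q_a(W_t)\,1\{|W_t|\le2\log\gamma\}$. Its mean under $Q$ differs negligibly from $\nu_a$. Pinsker's inequality and (12) give (a).

For (c), start from the identity
$$Z_t+h\eta_t=Z_{t-1}+h\xi_{t+\ell}-hO_t.\tag{15}$$
Every term is tame, because $X_t^2\le\gamma+Y_t$. Raise both sides to the power $j$ and apply $\mathbb E_t$.

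On the right, dropping $O_t$ costs $\lesssim\delta$ in $\|\cdot\|_1$, by (12). The harvest $\xi_{t+\ell}$ is independent of $(Z_{t-1},W^{t-1})$. What remains is therefore $\sum_a\binom jah^a\mu_aM_{j-a}(t-1)$.

On the left, $\eta_t^a$ differs negligibly from $\mathbb E[H_a(t)\mid X_t]$ unless $|X_t|>\log\gamma$. Any two densities satisfy $p\le2q+2(\sqrt p-\sqrt q)^2$ and $\int(\sqrt p-\sqrt q)^2\le D(p\|q)$. Hence by (12),
$$\langle1\{|X_t|>\log\gamma\}\rangle\le2\langle1\{|W_t|>\log\gamma\}\rangle\lesssim\delta.$$
So we may replace $\eta_t^a$ by $\mathbb E[H_a(t)\mid X_t]$ at a cost $\lesssim\delta$. Since $N_t$ is independent of $(Z_t,X_t,W^{t-1})$, the result is $\sum_a\binom jah^a\,\mathbb E_t[M_{j-a}(t)H_a(t)]$. This proves (c).

Lemma 5 gives $1\lesssim\delta\gamma^{2^k-2}\ell^{b_k}$, that is, $\delta\ge\gamma^{-\Theta-o(1)}$. ∎

Thus a forecast of at most $\gamma^2$ slots never changes the exponent, because the buffer can imitate it by a delay. A longer polynomial forecast changes the exponent exactly when $\mathrm{Var}(Y_t)=2P^2$.

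The capacity for messages independent of the harvest is at most $C(\gamma,\ell)$. Our converse therefore applies to it as well. We make no achievability claim for that capacity.

## V. Self-Powered Nodes

Let the node observe an iid source $S_t$ on a finite alphabet, and let $Y_t$ be a function of $S_t$. In slot $t$ the node knows $S^t$ and $Y^{t+\ell}$. Call the source *reportable* if, for every $\epsilon>0$, there are arbitrarily long codes satisfying (1) that recover the first $\lceil(1-\epsilon)n\rceil$ source symbols from $W^n$ with error probability at most $\epsilon$. The following result adapts the coding argument of [7].

**Theorem 2.** Such a source is reportable if $H(S)<C(\gamma,\ell)$, and only if $H(S)\le C(\gamma,\ell)$.

**Proof:** *Achievability:* Choose an admissible input $X^m=f(U,Y^m)$, with $U$ independent of the source, such that $I(X^m;W^m)>mH(S)$. We have
$$I(X^m;W^m)=I(U;W^m)+mH(S)-H(S^m\mid U,W^m).$$
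So there is a rate $R$ with $H(S^m\mid U,W^m)<R<I(U;W^m)$.

Divide time into frames, each consisting of many blocks of length $m$. In each frame, use an independent random code of rate $R$ for the memoryless channel from $U$ to $W^m$. Its message is a random bin index of the source in the previous frame, or a fixed index in the first frame.

The receiver decodes all the codewords. It then recovers each frame of the source by Slepian-Wolf decoding, with $(U,W^m)$ as side information. Only the last frame is lost. Each block satisfies (1) from an empty buffer, so the whole transmission does.

*Converse Part:* The symbol $S_t$ can be generated from $Y_t$ and private randomness, so every code induces an admissible input. Fano's inequality and $I(S^n;W^n)\le I(X^n;W^n)\le nC(\gamma,\ell)$ give the claim. ∎

### A. Example 1

Let $Y_t=P/p$ with probability $p$, and $Y_t=0$ otherwise.

If $p\ne1/3$, then $k=2$. A loss of $\delta$ needs a buffer of size $\delta^{-1/2+o(1)}$, with or without a polynomial forecast.

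If $p=1/3$, then $\mathbb EY_t^2=3P^2$ and $\mathbb EY_t^3=9P^3\ne15P^3$, so $k=3$. The required buffer is $\delta^{-1/10+o(1)}$ without a forecast, and $\delta^{-1/14+o(1)}$ with a forecast of $\gamma^4$ slots.

Two harvest levels can also match three moments. Let $Y_t=(3\pm\sqrt6)P$ with probabilities $(3\mp\sqrt6)/6$. The first four moments of $Y_t/P$ are $1,3,15,81$, while those of $G^2$ are $1,3,15,105$. So $k=4$, and the required buffer without a forecast is $\delta^{-1/34+o(1)}$.

## VI. Strong Approximation with Finite Lookahead

The same lemmas show how much of the future a coupling of the kind in [9] needs. Let $\xi_t$ be iid with mean zero and variance one. A *coupling with lookahead $\ell$* is a sequence $\eta_1,\dots,\eta_n$ of iid standard normal variables in which $\eta_t$ is a function of $\xi^{t+\ell}$ and of independent randomness. Its *error* is $\max_{t\le n}|\sum_{i\le t}(\xi_i-\eta_i)|$.

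**Theorem 3.** Suppose $|\xi_t|$ has an exponential moment, and the moments of $\xi_t$ first differ from those of $G$ at order $k\ge3$. Let $0<x<\beta/2$ and $\ell=\lfloor n^\beta\rfloor$.

1. If $(2^k-2)x+b_k\beta>1$, some coupling with lookahead $\ell$ has error at most $n^x$ with probability tending to one.
2. If $(2^k-2)x+b_k\beta<1$, every such coupling has error above $n^x$ with probability tending to one.

**Proof:** Put $\gamma=n^x$ and $\lambda=\beta/x>2$.

*Achievability:* Apply Lemma 4 with $\rho=\mathcal N(0,1)$ and small $\epsilon$. The error is at most $\gamma$ with probability tending to one. By property 1 and Pinsker's inequality, the total variation distance $d$ between $P_{\eta^n}$ and $\rho^n$ tends to zero. If $d>0$, we correct the law as follows.

Let $\Lambda_t$ be the density of $\eta^t$ with respect to $\rho^t$. Put $s=\sqrt d$, and let $\tau$ be the first time that $\Lambda_t>1+s$. Define
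$$q_t=1-\frac{\Lambda_t\,1\{\tau>t\}}{1+s}\ge0.$$
With probability $s/(1+s)$, abandon $\eta$ at the start. Otherwise set $\eta'_t=\eta_t$ for $t<\tau$, and abandon $\eta$ at time $\tau$. From the time of abandonment on, draw $\eta'_t$ from the law proportional to $q_t(\eta'^{\,t-1},\cdot)\rho$.

By induction, $\eta'^{\,t}$ has density $1-q_t$ on the event that $\eta$ has not been abandoned, and density $q_t$ on its complement. So $\eta'$ is iid normal, and it has the same lookahead. Also $\mathbb P(\tau\le n)\ge(1+s)\rho^n(\tau\le n)$, which gives $\mathbb P(\tau\le n)\le(1+1/s)d$. Hence $\mathbb P(\eta'\ne\eta)\to0$.

*Converse Part:* Now let $\tau$ be the first $t$ with $|\sum_{i\le t}(\xi_i-\eta_i)|>\gamma$. Put $h=\ell^{-1/2}$, $\mathcal F_t=\sigma(\eta^t)$, $H_a(t)=\eta_t^a$ and
$$Z_t=h\Big(\sum_{i\le t+\ell}\xi_i-\sum_{i\le t}\eta_i\Big),\qquad M_j(t)=\mathbb E[Z_t^j\,1\{\tau>t\}\mid\mathcal F_t].$$
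We apply Lemma 5 over the first $\lfloor n/2\rfloor$ times, with $\delta=1/\lfloor n/2\rfloor$, $\mu_a=\mathbb E\xi_t^a$ and $\nu_a=\alpha_a=\mathbb EG^a$. Note that $\ell\le n/2$ for large $n$, since $\beta<1/2$.

Condition (a) is immediate. For (c), use (15) with $O_t=0$, raised to the power $j$ and multiplied by $1\{\tau>t\}$. It gives
$$R_j(t)=-\mathbb E_t\big[(Z_{t-1}+h\xi_{t+\ell})^j\,1\{\tau=t\}\big].$$
The events $\{\tau=t\}$ are disjoint, so $\|R_j\|_1\lesssim\delta$.

For (b), let $T_t=h\sum_{t<i\le t+\ell}\eta_i$. It is standard normal and independent of $\mathcal F_t$. Therefore $M_j(t)-\alpha_jM_0(t)$ equals
$$\mathbb E\big[Z_t^j1\{\tau>t\}-T_t^j1\{\tau>t+\ell\}\mid\mathcal F_t\big]+\mathbb E\big[T_t^j\big(M_0(t+\ell)-M_0(t)\big)\mid\mathcal F_t\big].$$
On $\{\tau>t+\ell\}$ we have $|Z_t-T_t|\le\kappa$, and the event $\{t<\tau\le t+\ell\}$ has average probability at most $\ell\delta$. So the first term obeys the bound in (b).

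The process $M_0$ is a supermartingale with values in $[0,1]$. Along each residue class modulo $\ell$, its expected squared increments sum to at most 3. So the second term has norm $\lesssim\sqrt{\ell\delta}$.

Lemma 5 now gives $\mathbb P(\tau>n)^{2^k}\lesssim\gamma^{2^k-2}\ell^{b_k}/n$, which tends to zero. ∎

Thus lookahead $n^\beta$ allows error $n^x$ for every $x>0$ exactly when $\beta\ge1/b_k$. The critical lookahead is $n^{1/2}$ for steps with nonzero third moment, and $n^{1/10}$ for the simple random walk.

## VII. Conclusions

For iid harvests with an exponential moment and forecasts of polynomial length, we have found the exponent with which the input-output capacity of an energy harvesting AWGN link approaches its infinite-buffer value. It depends on the harvest only through the number of moments shared with the energy of a Gaussian symbol. This capacity governs lossless reporting of a finite-alphabet source by a self-powered node. The factors hidden in $\gamma^{o(1)}$ and harvests with memory are not treated here.
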